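# The Exact Worth of a Ranking under Local Label Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Without privacy, a Plackett–Luce ranking of $K$ similar responses carries as much Fisher information as about $2K$ pairwise comparisons. We ask what this exchange rate becomes under $\varepsilon$-local label differential privacy. For every $\varepsilon>0$, we determine its exact supremum over all list lengths and all randomizers. As $\varepsilon\to0$, an arbitrarily long ranking is worth $4/\pi$ comparisons. The optimum is approached by naming a few badly ranked responses: about $\pi/(2\varepsilon^2)$ of them for small $\varepsilon$, and a single one precisely when $\varepsilon\ge\varepsilon_\star\approx1.09$. In the latter range, the optimal information is the square of the Lambert function at $(e^\varepsilon-1)/e$. For high-dimensional linear rewards with small reward gaps, these constants give the minimax estimation error up to a factor $1+o(1)$, and one pass of stochastic gradient descent attains it. The proof rests on a sharp stop-loss inequality for weighted sums of exponential variables.

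## 1. Introduction

Reward models for aligning language models are fitted to human judgments (Christiano et al., 2017). A labeler may compare two responses to a prompt or rank a longer list; Ouyang et al. (2022) used lists of four to nine. A longer list takes more effort, but it reveals more about the reward, and likelihood methods can use the extra information (Zhu et al., 2023).

The same judgments reveal something about the labeler. Chowdhury & Zhou (2023) therefore studied reward estimation under label differential privacy (DP), where prompts and responses are public and the feedback is protected. They privatize each comparison by Randomized Response (RR; Warner, 1965). For lists, they suggest applying $K$-ary RR to the labeler's favorite response.

This raises a design question: *how many private comparisons is one private ranking worth, and what should the labeler disclose about it?* Convergence rates cannot answer this when $\varepsilon\le1$. A private comparison already carries information of order $\varepsilon^2$, and the bounds of Barnes et al. (2020) allow no better order for a ranking. The answer lies in the constant, which has to be optimized over all randomizers on $K!$ inputs, for unbounded $K$.

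**Our contributions.** We solve this optimization for every $\varepsilon$ and give an explicit randomizer that reaches the optimum as $K\to\infty$ (Theorem 3.2). The exchange rate starts at $4/\pi$, is about $1.64$ at $\varepsilon=1$, and grows like $2\varepsilon^2$ (Theorem 3.4). The main step is an inequality showing that, among all weighted sums of centered exponentials with unit variance, every expected excess over a positive level is maximized by equal weights (Theorem 3.3). We then prove finite-sample upper and lower bounds for linear reward estimation whose leading constants agree (Section 4).

## 2. Preliminaries

Each of $n$ labelers sees an independent state $s\sim\rho$ and $K\ge2$ actions $a_1,\dots,a_K$ drawn independently from a policy $\mu(\cdot|s)$. Action $j$ has reward $r_j=\phi(s,a_j)^\top\theta^*$, where $\phi$ is known and $\theta^*\in\Theta_B=\{\theta\in\mathbb R^d:\|\theta\|\le B\}$. Here $d$ counts only identifiable directions.

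The label is a ranking $y$, where $y(j)$ is the position of action $j$ and position 1 is best. It follows the Plackett–Luce law $\mathbb P_r$: positions are filled from the top, and each remaining action $j$ is chosen with probability proportional to $e^{r_j}$. Equivalently,

$$y\ \text{ sorts }\ e^{-r_1}E_1,\dots,e^{-r_K}E_K\ \text{ in increasing order},\tag{1}$$

where the $E_j$ are independent standard exponentials. The case $K=2$ is the Bradley–Terry–Luce model.

**Differential privacy.** We work in the local model and protect the whole ranking.

**Definition 2.1** (Local label DP)**.** A randomizer $Q$ is $\varepsilon$-label DP if $Q(A|y)\le e^\varepsilon Q(A|y')$ for all rankings $y,y'$ and all events $A$. In a private protocol, labeler $i$ releases only $z_i\sim Q_i(\cdot|y_i)$. The $\varepsilon$-label DP randomizer $Q_i$ may depend on all public data and on $z_1,\dots,z_{i-1}$.

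Throughout, $\varepsilon>0$ and

$$\lambda=e^\varepsilon-1,\qquad\beta=\frac{e^\varepsilon-1}{e^\varepsilon+1},\qquad H_K=\sum_{i=1}^K\frac1i .$$

**Expectiles.** For a centered random variable $X$, let

$$\mathsf e(X)=\sup\big\{\mathbb E[wX]/\mathbb E[w]:\ w\text{ is a random variable with values in }[1,e^\varepsilon]\big\}.$$

Since $\max_w\mathbb E[w(X-t)]=\lambda\mathbb E(X-t)_+-t$, the number $\mathsf e(X)$ is the unique solution of

$$t=\lambda\,\mathbb E(X-t)_+,\qquad\text{equivalently}\qquad t=\beta\,\mathbb E|X-t|.\tag{2}$$

The supremum is attained at $w=1+\lambda\mathbb 1\{X>\mathsf e(X)\}$. This is the expectile of level $e^\varepsilon/(1+e^\varepsilon)$ (Newey & Powell, 1987), in its dual form (Bellini et al., 2014).

**Performance measure.** If $p_r$ is the density of the report $z$, its information about the rewards is the trace of the Fisher matrix,

$$J(Q,r)=\mathbb E_r\|\nabla_r\log p_r(z)\|^2 .$$

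The minimax error is $\mathcal R_n(K)=\inf\sup_{\theta^*\in\Theta_B}\mathbb E\|\widehat\theta-\theta^*\|^2$, where the infimum is over private protocols and estimators. Section 3 optimizes $J$, and Section 4 relates it to $\mathcal R_n(K)$.

## 3. Private Information in a Ranking

We first describe the randomizer. Give each action its centered Savage score (Savage, 1956),

$$S_j(y)=\sum_{i=1}^{y(j)}\frac1{K-i+1}-1 .$$

This score is large for actions near the bottom of the list. For a unit vector $u\in\mathbb R^K$, put $t_u=\mathsf e(\langle u,S(y)\rangle)$ with $y$ uniform. The randomizer $Q_u$ outputs a rearrangement $z$ of the coordinates of $u$, with

$$Q_u(z|y)\ \propto\ 1+\lambda\,\mathbb 1\{\langle z,S(y)\rangle>t_u\}.\tag{3}$$

This two-level form comes from the staircase mechanisms of Kairouz et al. (2016) and the cap mechanism of Bhowmick et al. (2018).

**Lemma 3.1** (Privacy)**.** *$Q_u$ is $\varepsilon$-label DP.*

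Indeed, changing $y$ only permutes $S(y)$, so the normalizing constant in (3) does not depend on $y$.

Let $u_k$ have $k$ coordinates equal to $k^{-1/2}$ and all others zero. We call $Q_{u_k}$ the *$k$-loser mechanism*. It names a set of $k$ actions, and sets with a large total score are $e^\varepsilon$ times as likely as the rest. Define

$$\tau_K=\max_{\|u\|=1}t_u,\qquad Z_k=\frac{E_1+\dots+E_k-k}{\sqrt k},\qquad\tau=\sup_{k\ge1}\mathsf e(Z_k).$$

**Theorem 3.2** (Exact private information)**.** *Let $Q$ range over all $\varepsilon$-label DP randomizers.*

*(a) For each $K$, $\max_QJ(Q,0)=\tau_K^2$, and some $Q_u$ attains it. For $K=2$, RR is optimal and $\tau_2^2=\beta^2/2$.*

*(b) For all $K$, all $r\in\mathbb R^K$ and all $Q$, we have $J(Q,r)\le\tau^2$.*

*(c) The supremum defining $\tau$ is attained. If $k$ attains it and $K>k$, then*

$$\sqrt{J(Q_{u_k},0)}\ \ge\ t_{u_k}\ \ge\ \tau-e^{\varepsilon/2}\sqrt{(k+H_K)/K}.$$

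*In particular, $\sup_{K,r,Q}J(Q,r)=\lim_{K\to\infty}\tau_K^2=\tau^2$.*

The proof is in Appendix B. Its main ingredient is the following inequality, proved in Appendix A.

**Theorem 3.3** (Sharp stop-loss inequality)**.** *For every $t>0$ and every real unit vector $u$, of any length,*

$$\mathbb E\Big(\sum_ju_j(E_j-1)-t\Big)_+\ \le\ \max_{1\le k\le\max(1,\,t^{-2})}\mathbb E(Z_k-t)_+ .$$

We define the *worth of a ranking* as $V(\varepsilon)=\tau^2/\tau_2^2$, and we call $k$ *optimal* if $\mathsf e(Z_k)=\tau$. Let $t_\star\approx0.459$ be the positive root of $e^{1+(\sqrt2-1)t}=2\sqrt2+t$, and let

$$\varepsilon_\star=\log\big(1+t_\star e^{1+t_\star}\big)\approx1.09 .$$

**Theorem 3.4** (Worth of a ranking)**.**

*(a) $V$ is nondecreasing. As $\varepsilon\to0$, $V(\varepsilon)\to4/\pi$, and every optimal $k$ satisfies $k\varepsilon^2\to\pi/2$.*

*(b) The choice $k=1$ is optimal if and only if $\varepsilon\ge\varepsilon_\star$. In that range, with $W$ the inverse of $x\mapsto xe^x$ on $[0,\infty)$,*

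$$\tau=W\Big(\frac{e^\varepsilon-1}{e}\Big),\qquad V(\varepsilon)=2\Big(\frac{e^\varepsilon+1}{e^\varepsilon-1}\Big)^2\,W\Big(\frac{e^\varepsilon-1}{e}\Big)^2 .$$

This is also proved in Appendix B.

**Cost of privacy.** At $r=0$, a non-private ranking has information $K-H_K$, so it is worth $2(K-H_K)$ comparisons. Privacy caps this number at $V(\varepsilon)$, however long the list is. Rounded values follow.

| $\varepsilon$ | $\to0$ | $1$ | $2$ | $4$ | $8$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| optimal $k$ | $\sim\pi/(2\varepsilon^2)$ | 2 | 1 | 1 | 1 | 1 |
| $V(\varepsilon)$ | 1.27 | 1.64 | 2.97 | 10.4 | 56.8 | $\sim2\varepsilon^2$ |

**Comparison with Chowdhury & Zhou (2023).** By direct differentiation, their $K$-ary RR on the favorite response has

$$J(Q,0)=\frac{K-1}K\Big(\frac\lambda{\lambda+K}\Big)^2 .$$

It is always worth fewer than two comparisons. As $\varepsilon\to0$ it is worth $8(K-1)/K^3$, which is less than one for $K\ge3$. Applying the same randomizer to the *last* response multiplies the information by $\big(K(H_K-1)/(K-1)\big)^2$. This factor is about $2.1$ for $K=4$ and $4.2$ for $K=9$.

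**Comparison with Barnes et al. (2020).** Their general bounds give $J\le(e^\varepsilon-1)^2$, and $J=O(\varepsilon^2)$ for $\varepsilon\ge1$. The existence of a ceiling independent of $K$ thus follows from their work, and we borrow their idea of bounding the score of each report along one direction. Their first bound exceeds the true value by a factor $2\pi$ as $\varepsilon\to0$.

Steinberger (2024) and Amorino & Gloter (2026) study Fisher-optimal randomizers in general models, and Duchi & Ruan (2024) identify the role of $L^1$ norms of the score at high privacy. Exact constants are known for discrete distributions (Ye & Barg, 2019) and for a Gaussian mean at high privacy (Kalinin & Steinberger, 2024). We know of no earlier exact constant for rankings.

**Comparison with extremal inequalities.** Reducing a gamma convolution to two distinct weights by examining modes is a method of Bakirov (1989) and Székely & Bakirov (2003), who studied probabilities. Brazitikos et al. (2026) use the same differentiation identities for moments of exponential sums at fixed variance. We follow this reduction, then eliminate the two-weight configurations with a sign-flip identity and a differential equation for the mode.

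## 4. Private Estimation with the Exact Constant

We now show that $V(\varepsilon)$ is also a ratio of minimax sample sizes. Let $\Phi_i\in\mathbb R^{K\times d}$ have as its rows the features shown to labeler $i$. Let $m(r)=\mathbb E_r[z]$ be the mean output of $Q_u$. Algorithm 1 keeps the one-pass projected SGD scheme of Chowdhury & Zhou (2023), but changes the randomizer and the update direction.

> **Algorithm 1** SGD with the randomizer $Q_u$
>
> 1. **Input:** a unit vector $u\in\mathbb R^K$ and step sizes $\eta_i$. Set $\theta_1=0$.
> 2. **For** $i=1,\dots,n$:
>    - Labeler $i$ releases $z_i\sim Q_u(\cdot|y_i)$.
>    - Compute $g_i=\Phi_i^\top\big(z_i-m(\Phi_i\theta_i)\big)$.
>    - Set $\theta_{i+1}=\Pi_{\Theta_B}(\theta_i-\eta_ig_i)$.
> 3. **Output** $\widehat\theta=\theta_{n+1}$.

The protocol is non-interactive, and it is private by Lemma 3.1. To state its error, let $\psi_j=\phi(s,a_j)-\mathbb E[\phi(s,a_j)\,|\,s]$.

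**Assumption 4.1** (Isotropic coverage)**.** We have $\mathbb E[\psi_1\psi_1^\top]=I/d$. Moreover, for some $\omega,\nu$ and all unit vectors $v$,

$$\mathbb E(\|\psi_1\|^2-1)^2\le\omega^2,\qquad\mathbb E\langle\psi_1,\psi_2\rangle^2\le\omega^2,\qquad\mathbb E|\langle\psi_1,v\rangle|^3\le\nu/d .$$

The covariance condition can be arranged by whitening. A small $\omega$ means that the features in one list are nearly orthonormal. For $\mathcal N(0,I/d)$ features, one can take $\omega=\sqrt{2/d}$ and $\nu=2/\sqrt d$. For the tabular model with $d+1$ uniformly sampled actions, rescaled to unit norm, one can take $\omega=1/\sqrt d$ and $\nu=1$.

**Theorem 4.2** (Estimation error)**.** *Under Assumption 4.1, the following hold for every $n\ge1$.*

*(a) If $h=t_u-2\beta K^{3/2}B\nu>0$, then Algorithm 1 with $\eta_i=d/(hi)$ satisfies*

$$\sup_{\theta^*\in\Theta_B}\mathbb E\|\widehat\theta-\theta^*\|^2\le\frac{d^2}{nh^2}\Big(1+4K\omega+\frac{4KB^2}d\Big).$$

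*(b) With $\bar J=\min\big\{\tau^2,\ \tau_K^2+2\tau(\lambda+\tau^2)B\sqrt{K/d}\big\}+\tau^2K\omega$,*

$$\mathcal R_n(K)\ge\frac{d^2}{n\bar J+\pi^2d^2/B^2}.$$

The proof is in Appendix C. Jensen's inequality gives $\nu\ge d^{-1/2}$, so Theorems 3.2 and 4.2 together yield the following.

**Corollary 4.3** (Exact minimax constant)**.** *Fix $\varepsilon$. Along any sequence of problems with $K\omega\to0$, $K^{3/2}B\nu\to0$ and $nB^2/d^2\to\infty$,*

$$\mathcal R_n(K)=(1+o(1))\,\frac{d^2}{n\,\tau_K^2}.$$

*For $K=2$, this is $(2+o(1))\big(\frac{e^\varepsilon+1}{e^\varepsilon-1}\big)^2d^2/n$. If $K\to\infty$, it is smaller by the factor $V(\varepsilon)$, and Algorithm 1 attains it with the $k$-loser mechanism for an optimal $k$.*

**Range of validity.** The condition on $n$ says only that the error is small compared with $B^2$, the error of the estimator $0$. For Gaussian features and fixed $K$, the other conditions are $d\to\infty$ and $B=o(\sqrt d)$, so typical reward gaps are small. We do not claim the same minimax constant for large gaps or for lists longer than the dimension.

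**Computation.** One may replace $m(\Phi_i\theta_i)$ by an average of $n_0$ simulated reports. The proof is unchanged, except that $1/n_0$ is added inside the parentheses in Theorem 4.2(a).

**Comparison with Chowdhury et al. (2024).** For pairs, their bounds match up to unspecified constants and a factor exponential in the reward range. Chua et al. (2026) give tight rates for general convex optimization with locally private labels. In its regime, Corollary 4.3 gives the leading constant, both for pairs and for rankings. It also shows that sequential interaction cannot improve that constant.

**Comparison with Chen et al. (2026).** They release a noisy set of top responses and hide the position of any single response. They leave optimization under whole-ranking privacy to future work. Their privacy notion and training objective differ from ours, so our results do not conflict with their experiments.

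## 5. Conclusion

We determined how much information a locally private Plackett–Luce ranking can carry, and found a randomizer and an estimator that achieve it. In the regime of Corollary 4.3 and for $\varepsilon\le1$, longer lists can save at most about 39% of the labelers needed with pairs. For larger budgets the saving is substantial, and on long lists it suffices to name one badly ranked response. A closed form for $\tau_K$ at general finite $K$ remains open, as does the exact constant when $K$ is comparable to $d$.

## A. Derivation of the stop-loss inequality

Let $q$ be the density of $Y=\sum_{j=1}^\ell b_jE_j$, or of a translate of $Y$, where $\ell\ge2$ and all $b_j\ne0$. We use two standard facts.

- By Fourier inversion, $q$ has $\ell-2$ continuous derivatives. They vary continuously with the coefficients, even when further coefficients near zero are added.
- The density $q$ is log-concave. On each side of one point it is an exponential polynomial vanishing at infinity, so it is never a positive constant on an interval. Hence it has a unique mode. If $\ell\ge3$, then wherever $q>0$, the derivative $q'$ is positive before the mode and negative after it.

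Write $q_b$ and $q_{b,c}$ for the densities obtained by adding $bE'$ and $bE'+cE''$, with new independent exponentials $E',E''$. Comparing Fourier transforms gives

$$q_b+b\,q_b'=q,\qquad q_b-q_c=(c-b)\,q_{b,c}' .\tag{4}$$

We also use the identity $\mathbb E[E_1f(E_1)]=\mathbb Ef(E_1+E')$.

**Lemma A.1** (Modes)**.** *Let $\ell\ge3$, let $x$ be the mode of $Y=\sum_jb_jE_j$, and set $w_j=1-q_{b_j}(x)/q(x)$.*

*(i) The $w_j$ are positive and sum to one, and $x=\mathbb EY-\sum_jw_jb_j$.*

*(ii) If $\ell\ge4$, then $xq''(x)=-q(x)\sum_jw_j/b_j$.*

*(iii) The mode of $q_b$ is strictly increasing in $b\in\mathbb R$.*

*Parts (i) and (iii) also hold for translates of $Y$.*

*Proof.* Uniqueness of the mode gives $q_{b_j}(x)=\mathbb Eq(x-b_jE')<q(x)$, so $w_j>0$. The identity above gives $vq(v)=\sum_jb_jq_{b_j}(v)$ for all $v$. Differentiating and using (4),

$$q(v)+vq'(v)=\sum_j\big(q(v)-q_{b_j}(v)\big).$$

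At $v=x$, these two equations give (i). Differentiating once more and using $q_{b_j}'(x)=w_jq(x)/b_j$ gives (ii).

For (iii), take $b\ne c$, labeled so that $c\neq0$. Let $v$ be the mode of $q_b$, and let $g=q_{b,c}$. Then $q_b=g+cg'$ and $q_c=g+bg'$. Since $q_b'(v)=0$,

$$q_c'(v)=\Big(1-\frac bc\Big)g'(v)=\frac{c-b}{c^2}\big(q_b(v)-g(v)\big).$$

As before, $g(v)<q_b(v)$. So $q_c'(v)$ has the sign of $c-b$, which proves (iii). □

**Lemma A.2** (Monotonicity of a mode)**.** *Fix an integer $k\ge1$. For $\alpha\in(0,1)$, let $x(\alpha)$ be the mode of $E_1+\dots+E_{k+1}+\alpha(E_{k+2}+E_{k+3})$, and let $\xi(\alpha)=x(\alpha)-k-\alpha$. Then $\xi(\alpha)/\sqrt{k+\alpha^2}$ is strictly increasing.*

*Proof.* Let $q$ be the density of this sum. Let $w\in(0,1)$ be the sum of the two weights in Lemma A.1 that belong to the coefficient $\alpha$. That lemma gives

$$\xi=\alpha+(1-\alpha)w\in(\alpha,1),\qquad xq''(x)=-q(x)\,\xi/\alpha<0 .$$

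Fourier transforms show that $\partial_\alpha q=-2q_\alpha'$, and (4) gives $q_\alpha''(x)=-wq(x)/(2\alpha^2)$. Applying the implicit function theorem to $q'(x)=0$,

$$x'(\alpha)=\frac{2q_\alpha''(x)}{q''(x)}=\frac{xw}{\alpha\xi}.$$

Substituting $x=k+\alpha+\xi$ and $w=(\xi-\alpha)/(1-\alpha)$ yields

$$\xi'=f(\alpha,\xi),\qquad f(\alpha,\xi)=\frac{\xi+k-\alpha(k+\alpha)/\xi}{\alpha(1-\alpha)}-1 .$$

The function $f$ is strictly increasing in $\xi>0$. We compare $\xi$ with $\xi_0(\alpha)=\alpha(k+\alpha)/(k+\alpha^2)$, for which

$$f(\alpha,\xi_0)=\frac\alpha{k+\alpha^2},\qquad\xi_0'-f(\alpha,\xi_0)=\frac{(k+\alpha)(k-\alpha^2)}{(k+\alpha^2)^2}>0 .$$

Thus $(\xi-\xi_0)'<0$ wherever $\xi\le\xi_0$. If this happened at some point, $\xi-\xi_0$ would decrease from then on and have a negative limit as $\alpha\to1$. But both $\xi$ and $\xi_0$ tend to 1. Hence $\xi>\xi_0$ throughout. Since $\xi<1$,

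$$\xi'>f(\alpha,\xi_0)=\frac\alpha{k+\alpha^2}>\frac{\alpha\,\xi}{k+\alpha^2},$$

which is the claim. □

*Proof of Theorem 3.3.* Write $X=X_u=\sum_ju_j(E_j-1)$ and $F(u)=\mathbb E(X_u-t)_+$. After padding with zeros, we may assume that the dimension is $N\ge5/t^2$. It suffices to treat a maximizer $u$ of $F$ on the unit sphere of $\mathbb R^N$. Such a maximizer has $F(u)\ge\mathbb E(Z_1-t)_+=e^{-1-t}$.

Suppose first that $u$ has one nonzero coordinate. If it is $+1$, we are done. If it is $-1$, then $F(u)=0$ for $t\ge1$. For $t<1$ we get $F(u)=e^{t-1}-t<e^{-1-t}$, because $2\sinh t<et$. So $-1$ cannot occur.

We may therefore assume that $u$ has at least two nonzero coordinates. Let $p$ be the density of $X$, and let $M(b,c)$ be the mode of $p_{b,c}$. Since $\mathbb EX=0<t$ and $F(u)>0$, the point $t$ is interior to the support of $X$. Hence every $p_{b,c}$ is positive at $t$.

**Step 1: There are at most two nonzero values.** By (4),

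$$\partial_iF=\mathbb E[(E_i-1)\mathbb 1\{X>t\}]=\int_t^\infty(p_{u_i}-p)=u_i\,p_{u_i}(t).$$

Consider a *transfer* that increases $u_i^2$ by $\delta$ and decreases $u_j^2$ by $\delta$, keeping signs fixed. A zero coordinate becomes positive. Along the transfer, with everything evaluated at the current point,

$$\frac{dF}{d\delta}=\tfrac12\big(p_{u_i}(t)-p_{u_j}(t)\big)=\tfrac12(u_j-u_i)\,p_{u_i,u_j}'(t).\tag{5}$$

At the maximizer, any two distinct nonzero coordinate values $b,c$ must therefore satisfy $M(b,c)=t$. By Lemma A.1(iii), $M(b,\cdot)$ is strictly increasing, so there are at most two such values. Lemma A.1(i) now gives the following alternatives.

- There is one value $c$, and then $M(c,0)=0$ and $M(c,c)=c$.
- There are two values $b<c$, and then $t=M(b,c)\in(b,c)$. In particular $c>t$.

**Step 2: No value is negative.** Suppose that $b=-\sigma<0$ is a value. In both alternatives, $M(b,0)<t$, so $p_{b,0}'(t)<0$. If some coordinate were zero, a transfer to it from a coordinate equal to $b$ would increase $F$, by (5). So no coordinate is zero.

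Fewer than $t^{-2}$ coordinates can exceed $t$. Hence at least $4t^{-2}$ coordinates equal $-\sigma$, and $\sigma\le t/2$. All coefficients of $X+\sigma E'$ are at least $-\sigma$, and its mean is $\sigma$. By Lemma A.1(i), its mode is at most $2\sigma\le t$. Its support is unbounded above, so

$$p_\sigma'(v)<0\quad\text{for all }v>t.\tag{6}$$

Let $\widetilde X$ be obtained from $X$ by changing one coefficient from $-\sigma$ to $\sigma$. Let $U$ have density $\frac34(1-v^2)$ on $[-1,1]$, so that $\mathbb Ee^{\zeta U}=3(\zeta\cosh\zeta-\sinh\zeta)/\zeta^3$. Then

$$\frac{e^{-\zeta}}{1-\zeta}-\frac{e^\zeta}{1+\zeta}=\frac{2\zeta^3}3\cdot\frac{\mathbb Ee^{\zeta U}}{1-\zeta^2}.$$

Applying this at $\sigma\zeta$ gives, for small $\zeta>0$,

$$\mathbb Ee^{\zeta\widetilde X}-\mathbb Ee^{\zeta X}=\tfrac23\sigma^3\zeta^3\,\mathbb Ee^{\zeta(X+\sigma E'-\sigma(1-U))}.$$

We also have $\int e^{\zeta v}\,\mathbb E(X-v)_+\,dv=\zeta^{-2}\mathbb Ee^{\zeta X}$. By uniqueness of two-sided Laplace transforms,

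$$\mathbb E(\widetilde X-t)_+-\mathbb E(X-t)_+=-\tfrac23\sigma^3\,\mathbb E\,p_\sigma'\big(t+\sigma(1-U)\big).$$

The right side is positive by (6), which contradicts maximality.

**Step 3: A repeated value $c$ has $M(c,c)\ge t$.** Otherwise $p_{c,c}'(t)<0$. Make a transfer between two coordinates equal to $c>0$. For small $\delta>0$, both $u_j-u_i$ and $p_{u_i,u_j}'(t)$ are negative, so $F$ increases by (5). This is again a contradiction.

**Step 4: There is only one nonzero value.** Suppose that the values are $0<b<c$. Then $M(b,b)<M(b,c)=t$, so $b$ occurs exactly once, by Step 3. Up to order, $u$ lies on the curve

$$u(\alpha)=\frac{(1,\dots,1,\alpha,0,\dots,0)}{\sqrt{k+\alpha^2}},\qquad\alpha\in(0,1),$$

with $k\ge1$ ones, at $\alpha_0=b/c$. Along this curve, the mode $M$ taken at the two current values is $\xi(\alpha)/\sqrt{k+\alpha^2}$. It equals $t$ at $\alpha_0$, and by Lemma A.2 it exceeds $t$ for $\alpha>\alpha_0$. Increasing $\alpha$ makes transfers from the large coordinates to the small one. By (5), $F(u(\alpha))$ is then strictly increasing for $\alpha>\alpha_0$, a contradiction.

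We conclude that $X$ has the law of $Z_k$ for some $k\ge2$. Step 3 gives $k^{-1/2}=M(c,c)\ge t$, so $k\le t^{-2}$. □

## B. Derivation of the information bounds

Let $G_k(t)=\mathbb E(Z_k-t)_+$ and $G=\sup_kG_k$. The function $G$ is positive, nonincreasing and 1-Lipschitz, so $t=\lambda G(t)$ has a unique positive root. By Theorem 3.3, the supremum defining $G$ is attained at that root. Together with (2), this gives three facts:

- The root equals $\tau$, and it increases continuously from $0$ to $\infty$ with $\varepsilon$.
- An optimal $k$ exists, and $k$ is optimal exactly when $G_k(\tau)=G(\tau)$.
- Every unit vector $u$ has $\lambda\mathbb E(X_u-\tau)_+\le\tau$, and hence $\mathsf e(X_u)\le\tau$.

*Proof of Theorem 3.2.*

**Step 1: Derivatives of the model.** Let $f$ be a function of the ranking. Differentiating the joint density of the variables in (1) gives

$$\langle v,\nabla_r\mathbb E_rf\rangle=-\mathbb E[f(y)X_v],\qquad v^\top(\nabla_r^2\mathbb E_rf)\,v=\mathbb E\Big[f(y)\Big(X_v^2-\sum_jv_j^2E_j\Big)\Big],\tag{7}$$

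where $X_v=\sum_jv_j(E_j-1)$. We may subtract a constant from $f$. Thus, if the values of $f$ lie in an interval of length $2c$,

$$\|\nabla_r\mathbb E_rf\|\le c,\qquad\|\nabla_r^2\mathbb E_rf\|_{\rm op}\le2c.\tag{8}$$

At $r=0$, the ranking is independent of the order statistics of $(E_j)$. Their spacings are independent exponentials with means $1/K,1/(K-1),\dots,1$. Therefore $S_j(y)=\mathbb E[E_j-1|y]$ and $\sum_j\operatorname{Var}(E_j|y)=H_K$. The vector $S$ is exchangeable and sums to zero, so

$$\operatorname{Cov}(S)=\frac{K-H_K}{K-1}\,C,\qquad C=I-\mathbf 1\mathbf 1^\top/K.\tag{9}$$

**Step 2: Upper bounds.** Define

$$j_K(r)=\max_w\|\nabla_r\log\mathbb E_rw(y)\|,$$

where $w$ ranges over functions of the ranking with values in $[1,e^\varepsilon]$. The finitely many measures $Q(\cdot|y)$ have densities with respect to their sum. For almost every $z$, the density at $z$, viewed as a function of $y$, is a positive multiple of such a $w$. Hence

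$$\|\nabla_r\log p_r(z)\|\le j_K(r)\le\sup_{\|u\|=1}\mathsf e(X_u)\le\tau,\tag{10}$$

where the middle inequality uses (7). This proves (b).

At $r=0$, we have $\nabla\log\mathbb E_rw=-\mathbb E[wS]/\mathbb E[w]$. Thus $j_K(0)=\tau_K$ and $J(Q,0)\le\tau_K^2$.

**Step 3: Attainment.** Take $Q_u$ and $r=0$. By symmetry, with $w=1+\lambda\mathbb 1\{\langle u,S\rangle>t_u\}$,

$$\mathbb E\langle z,S\rangle=\frac{\mathbb E[w\langle u,S\rangle]}{\mathbb E[w]}=t_u.\tag{11}$$

The score of $z$ is $-\mathbb E[S|z]$, and $\|z\|=1$. By Cauchy–Schwarz, $J(Q_u,0)\ge t_u^2$. For $K=2$, the best direction is $u=(1,-1)/\sqrt2$. Then $\langle u,S\rangle=\pm1/\sqrt2$, $t_u=\beta/\sqrt2$, and $Q_u$ is RR. This proves (a).

For (c), note that $\langle u_k,S\rangle=\mathbb E[Z_k|y]$. By (9),

$$\mathbb E\big(Z_k-\langle u_k,S\rangle\big)^2=1-\frac{K-H_K}{K-1}\Big(1-\frac kK\Big)\le\frac{k+H_K}K .$$

Every admissible $w$ satisfies $\mathbb Ew^2\le e^\varepsilon(\mathbb Ew)^2$. So $\mathsf e$ is $e^{\varepsilon/2}$-Lipschitz in $L^2$, and (c) follows. □

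*Proof of Theorem 3.4.*

**Step 1: Monotonicity and the constant $4/\pi$.** Let $A(t)=2G(t)+t=\sup_k\mathbb E|Z_k-t|$. By (2), $\tau=\beta A(\tau)$, so $V=2A(\tau)^2$. The function $A$ is convex. By the central limit theorem, $A(t)\ge\mathbb E|\mathcal N(0,1)-t|\ge\sqrt{2/\pi}$. Stirling's bound gives

$$G_k(0)=\frac{k^{k+1/2}e^{-k}}{k!}<\frac1{\sqrt{2\pi}}.\tag{12}$$

Hence $A(0)=\sqrt{2/\pi}$ is the minimum of $A$, and $A$ is nondecreasing on $[0,\infty)$. It follows that $V$ is nondecreasing. As $\varepsilon\to0$, we get $V\to4/\pi$ and $\tau\sim\varepsilon/\sqrt{2\pi}$.

**Step 2: The optimal $k$ for small $\varepsilon$.** Put $x=k^{-1/2}$, and let $f_k$ be the density of $Z_k$. Taylor's formula gives

$$G_k(t)=G_k(0)-t\,\mathbb P(Z_k>0)+\int_0^t(t-v)f_k(v)\,dv .$$

We use three estimates.

- By Stirling's formula, $f_k(0)=G_k(0)=(2\pi)^{-1/2}\big(1-x^2/12+O(x^4)\big)$.
- For $v\in[0,1]$, $f_k(v)/f_k(0)=(1+vx)^{k-1}e^{-v/x}=1+O(vx+v^2)$.
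- By Ramanujan's expansion (Watson, 1929), $\mathbb P(Z_k>0)=e^{-k}\sum_{j<k}k^j/j!=\frac12-\frac x{3\sqrt{2\pi}}+O(x^3)$.

Uniformly over $k\ge1$ and $t\in[0,1]$, they give

$$\sqrt{2\pi}\,\Big(G_k(t)+\frac t2\Big)=1+\frac{5t^2}6-\frac{(x-2t)^2}{12}+O(x^4+t^4).$$

By (12) and continuity, any $k$ maximizing $G_k(t)$ tends to infinity as $t\to0$. Comparing it with $\lceil1/(4t^2)\rceil$ shows that $(x-2t)^2=O(x^4+t^4)$, so $x/t\to2$. Taking $t=\tau$ gives $k\sim1/(4\tau^2)\sim\pi/(2\varepsilon^2)$.

**Step 3: The threshold.** For $t\ge0$, we have $G_1(t)=e^{-1-t}$ and

$$G_k(t)=\frac{e^{-v}}{\sqrt k}\sum_{j<k}(k-j)\frac{v^j}{j!},\qquad v=k+t\sqrt k .$$

Each $G_k$ is log-concave, since it is a twice-integrated log-concave density. So $\log(G_k/G_1)$ is concave on $[0,\infty)$. The formula gives, to four decimals:

| | $G_1$ | $G_2$ | $G_3$ | $G_4$ |
|---|---|---|---|---|
| $t=0$ | 0.3679 | 0.3828 | 0.3881 | 0.3907 |
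| $t=0.45$ | 0.2346 | 0.2348 | 0.2334 | 0.2320 |

By concavity, $G_3$ and $G_4$ stay below $G_1$ for all $t\ge0.45$. The ratio $G_2/G_1=(2\sqrt2+t)e^{-1-(\sqrt2-1)t}$ crosses 1 exactly once, from above, at $t_\star>0.45$. For $t\ge t_\star$ we have $t^{-2}<5$, so Theorem 3.3 gives $G(t)=\max_{k\le4}G_k(t)=G_1(t)$. For $t<t_\star$ we have $G_2(t)>G_1(t)$.

Thus $k=1$ is optimal exactly when $\tau\ge t_\star$. This is equivalent to $\lambda\ge t_\star/G_1(t_\star)$, that is, to $\varepsilon\ge\varepsilon_\star$. In that case $\tau=\lambda e^{-1-\tau}$, so $\tau=W(\lambda/e)$. □

## C. Derivation of the estimation error bounds

*Proof of Theorem 4.2.* Let $\Psi$ have rows $\psi_1,\dots,\psi_K$. The ranking law is unchanged when a constant is added to all rewards, and the coordinates of $z-m(r)$ sum to zero. We may therefore replace $\Phi$ by $\Psi$ in both the model and the algorithm.

Put $D=\|\Psi\Psi^\top-I\|_F$, so that $\|\Psi\|_{\rm op}^2\le1+D$. The rows of $\Psi$ are independent and centered given $s$. Assumption 4.1 therefore gives, for all $v\in\mathbb R^d$,

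$$\mathbb ED\le K\omega,\qquad\mathbb E\|\Psi v\|^2=\frac Kd\|v\|^2,\qquad\mathbb E\|C\Psi v\|^2=\frac{K-1}d\|v\|^2,\qquad\mathbb E\|\Psi v\|^3\le\frac{K^{3/2}\nu}d\|v\|^3.\tag{13}$$

**Step 1: The mean report.** Any two output laws of an $\varepsilon$-label DP randomizer are within total variation distance $\beta$. For a unit vector $v$, the values of $y\mapsto\mathbb E[\langle v,z\rangle|y]$ thus lie in an interval of length $2\beta$. By (8), the Jacobian $m'$ satisfies

$$\|m'(r)\|_{\rm op}\le\beta,\qquad\|m'(r)-m'(0)\|_{\rm op}\le2\beta\|r\|.$$

The matrix $m'(0)=-\mathbb E_0[zS^\top]$ commutes with permutations and annihilates $\mathbf 1$. Its trace is $-t_u$, by (11). Hence $m'(0)=-t_uC/(K-1)$.

**Step 2: Drift and second moment.** Fix $\theta\in\Theta_B$. Put $\Delta=\theta-\theta^*$ and $g=\Psi^\top(z-m(\Psi\theta))$. Then

$$\begin{aligned}\langle\mathbb Eg,\Delta\rangle&=-\int_0^1\mathbb E\big\langle\Psi\Delta,\ m'\big(\Psi(\theta^*+\alpha\Delta)\big)\Psi\Delta\big\rangle\,d\alpha\\&\ge\frac{t_u}d\|\Delta\|^2-2\beta\sup_{v\in\Theta_B}\mathbb E\big[\|\Psi\Delta\|^2\|\Psi v\|\big]\ \ge\ \frac hd\|\Delta\|^2,\end{aligned}$$

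where the last step uses Hölder's inequality and (13).

Next, $\|z\|=1$ and $\|z-m(\Psi\theta)\|\le2$. Splitting into variance and squared bias given $\Psi$,

$$\mathbb E\|g\|^2\le\mathbb E\|z-m(\Psi\theta)\|^2+4\,\mathbb ED\le1+\beta^2\,\mathbb E\|\Psi\Delta\|^2+4K\omega\le\Lambda,$$

where $\Lambda=1+4K\omega+4KB^2/d$.

**Step 3: The recursion.** We use the standard argument for strongly convex SGD (see Rakhlin et al., 2011). Let $e_i=\mathbb E\|\theta_i-\theta^*\|^2$ and $c=\Lambda d^2/h^2$. Projection onto $\Theta_B$ does not increase the distance to $\theta^*$, so Step 2 gives

$$e_{i+1}\le\Big(1-\frac2i\Big)e_i+\frac c{i^2}.$$

In particular $e_2\le c$. If $i\ge2$ and $e_i\le c/(i-1)$, then

$$e_{i+1}\le\frac{c(i-2)}{i(i-1)}+\frac c{i(i-1)}=\frac ci .$$

By induction $e_{n+1}\le c/n$, which is (a).

**Step 4: The lower bound.** We use the van Trees inequality (Gill & Levit, 1995) in the form of Barnes et al. (2020, Eq. (3)). For a model on $[-b,b]^d$ with continuously differentiable square-root densities and finite Fisher matrix $I_n(\theta)$, every estimator satisfies

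$$\sup_\theta\mathbb E\|\widehat\theta-\theta\|^2\ge\frac{d^2}{\sup_\theta\operatorname{tr}I_n(\theta)+\pi^2d/b^2}.$$

We take $b=B/\sqrt d$, so that the cube lies in $\Theta_B$. The observation consists of all public data and all reports. Its likelihood is a product of smooth positive functions of $\theta$.

The public data contribute no score. Given them and the earlier reports, the score of $z_i$ has mean zero. By (10), its norm is at most $\|\Psi_i\|_{\rm op}\,j_K(\Psi_i\theta)$. The scores are therefore orthogonal, and

$$\operatorname{tr}I_n(\theta)\le n\,\mathbb E\big[(1+D)\,j_K(\Psi\theta)^2\big]\le n\big(\mathbb E\,j_K(\Psi\theta)^2+\tau^2K\omega\big).$$

By (8) and (10), the Hessian of $r\mapsto\log\mathbb E_rw$ has norm at most $\lambda+\tau^2$ for every admissible $w$. So $j_K$ is $(\lambda+\tau^2)$-Lipschitz. Since $j_K(0)=\tau_K$ and $j_K\le\tau$,

$$j_K(r)^2\le\min\big\{\tau^2,\ \tau_K^2+2\tau(\lambda+\tau^2)\|r\|\big\}.$$

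Finally, $\mathbb E\|\Psi\theta\|\le B\sqrt{K/d}$ by (13). Hence $\operatorname{tr}I_n(\theta)\le n\bar J$, and (b) follows. □
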